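# On the existence of stable models of canonical programs: a short proof of the corrected Cycle Graph criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of a corrected form of Costantini's theorem that a finite canonical logic program has a stable model if and only if its Cycle Graph has an adequate support set. With the definitions exactly as printed, both implications are false. We prove the theorem with the three conventions on which its original proof relies. Two of them amend the way truth values are read off a support set, and the third requires the support set to decide every handle. Small counterexamples show that none of the three can be omitted. The class of programs is unchanged. The proof rests on one observation: if local models of two distinct cycles agree on the atoms of handles, then they agree on all shared atoms. We also extend the criterion, under two explicit hypotheses, to support sets that leave some handles undecided.

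## 1 Introduction

In this paper we reconsider how the negative cycles of a logic program determine whether it has a stable model (Gelfond and Lifschitz 1988). Costantini (2006) studies this question for *canonical* programs, which consist of cycles connected by single literals called *handles*. A *support set* declares some handles active and others inactive. It is *adequate*, roughly, if every odd cycle receives an active handle and every cycle, taken alone, can behave as declared. Her main result, Theorem 3, states that a canonical program has a stable model exactly when it has an adequate support set.

The original argument introduces partial stable models with positive and negative bases, and a three-part notion of compatibility. It proves a theorem on odd cycles, a restriction lemma and a decomposition theorem, and then translates between compatible families and support sets. We know of no other proof.

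Our argument has two steps. First, stability can be tested one cycle at a time (Lemma 1). Second, a disagreement between local models of two cycles must travel along a rule that the cycles share, and so forces the cycles to coincide (Lemma 2). The theorem follows by restricting a stable model in one direction, and by taking a union in the other. No external result is used.

We do not prove the statement with its definitions as printed, because in that form it is false. We make three corrections, all taken from the original proof; in particular, the support set must decide every handle. Section 5 lists them, and Section 6 shows that each is needed. Since undecided handles are useful in practice, Section 7 gives conditions under which they can be allowed. As in the original theorem, programs are finite and canonical. The reduction of general programs to such a form is a separate matter (Costantini and Provetti 2005).

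The closest earlier work, besides Costantini's paper, is that of Brignoli et al. (1999). They state a decomposition of stable models along cycles in which agreement on all shared atoms is a hypothesis. Agreement is also a hypothesis of the module theorem (Oikarinen and Janhunen 2008), whereas Lemma 2 derives it. Lemma 1 is essentially the theorem of Fages (1994) relating stable models to the completion of Clark (1978), and we include its standard proof. Following a disagreement until it closes a cycle is a familiar device in the study of Boolean networks (Aracena 2008), whose results have been applied to logic programs by Trinh and Benhamou (2024).

Below, [C] denotes Costantini's paper, with the numbering of its arXiv version.

## 2 Preliminary Definitions

A *program* is a finite set of propositional rules α ← B. The *head* α is an atom, and the *body* B is a set of literals of the form β or *not* β. Given a set I of atoms, β is true in I if β ∈ I, and *not* β is true in I if β ∉ I. A rule *fires* in I if all literals of its body are true in I. Two sets *agree* on an atom if both contain it or both omit it.

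The reduct Q^I of a program Q is obtained by deleting the rules that have a negative literal false in I, and erasing the negative literals from the other rules. The set I is a *stable model* of Q if it is the least set closed under the rules of Q^I. It is a *supported model* of Q if it is exactly the set of heads of the rules of Q that fire in I.

We write Q + X for Q with the atoms of X added as facts.

## 3 Cycles, handles and canonical programs

The following two definitions are those of [C, Definitions 4–6].

**Definition 1.** A *cycle* C of a program Π is a set of rules of Π of the form

λ_i ← *not* λ_{i+1}, Δ_i  (i = 1, …, n; λ_{n+1} = λ_1),

where λ_1, …, λ_n are distinct and Δ_i does not mention λ_i. We put At(C) = {λ_1, …, λ_n} and call λ_{i+1} the *successor* of λ_i. The cycle is *odd* or *even* according to the parity of n. If n = 1, its rule is a *self-loop*. Each nonempty Δ_i is an *AND handle* of C.

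A rule λ_i ← Δ of Π outside C is *auxiliary* to C if Δ is nonempty and does not mention λ_i. Its body Δ is then an *OR handle* of C.

A *positive cycle* is defined like a cycle, with λ_{i+1} in place of *not* λ_{i+1}.

**Definition 2.** A program is *canonical* if:

- (C1) it has no positive cycle;
- (C2) every atom lies in At(C) for some cycle C;
- (C3) every rule belongs to a cycle or is auxiliary to one;
- (C4) every handle of a cycle C is a single literal, whose atom is not in At(C);
- (C5) every atom occurs in a head and in a body, and is undefined in the well-founded model.

Our proofs do not use (C5). From now on Π is canonical, and sets of atoms contain only atoms of Π.

For a cycle C, let C^e consist of C and its auxiliary rules, and let In(C) be the set of atoms of its handles. The set of atoms of C^e is the disjoint union

V(C) = At(C) ∪ In(C).

Let H be the union of all the sets In(C), and let Out(C) = At(C) ∩ H. In [C], In(C) and Out(C) are called Atoms(H_C) and Out_handles(C).

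By (C3), a rule that is not a self-loop has a nonempty body that does not mention its head. A self-loop cannot fire in a set that contains its head. Hence we have the following fact, a version of which is noted informally in [C].

> (∗) If a rule of Π fires in a set containing its head α, then its body does not mention α, and the rule belongs to C^e for every cycle C with α ∈ At(C).

## 4 Cycles and existence of stable models

In this section we show that stability can be tested on the cycles, and that local models can be joined.

**Definition 3.** A set I *fits* C *at* α ∈ At(C) if

α ∈ I ⇔ some rule of C^e with head α fires in I.

It *fits* C if it does so at every α ∈ At(C).

Notice that whether I fits C depends only on I ∩ V(C).

**Lemma 1.**

(a) The stable models of Π are the sets that fit every cycle.

(b) For X ⊆ In(C), the stable models of C^e + X are the sets N ⊆ V(C) that fit C and satisfy N ∩ In(C) = X.

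*Proof.* Let Q be Π or C^e + X. We first show that its stable and supported models coincide. A stable model I is supported, because the least set closed under Q^I consists exactly of the heads of the rules of Q^I that fire in it.

Conversely, let I be supported, and let J be the least set closed under Q^I. Since I is closed under Q^I, we have J ⊆ I. Each α ∈ I ∖ J is the head of a rule that fires in I. That rule has a positive body atom in I ∖ J, since otherwise α ∈ J. If I ≠ J, following these atoms eventually repeats one. By (∗) the rules used between the two visits form a positive cycle, contrary to (C1). So I = J is stable.

Part (b) now just spells out what a supported model of C^e + X is. As for (a), a supported model of Π fits every cycle by (∗). Conversely, let I fit every cycle. By (C3) it contains the head of each rule that fires in it, and by (C2) each of its elements is such a head. So I is supported. ∎

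Cycles may overlap, and a shared atom need not belong to H. The next lemma shows that such atoms need no attention.

**Lemma 2.** Let C and D be distinct cycles, let I fit C, and let J fit D. If I and J agree on H ∩ V(C) ∩ V(D), then they agree on V(C) ∩ V(D).

*Proof.* Suppose that they disagree on α ∈ V(C) ∩ V(D). Then α ∉ H, so α ∈ At(C) ∩ At(D). By symmetry we may assume α ∈ I ∖ J.

Some rule ρ of C^e with head α fires in I. By (∗), ρ belongs to D^e, so it does not fire in J. Hence I and J disagree on an atom α′ of its body. This atom lies in V(C) ∩ V(D), so α′ ∉ H.

In C^e and in D^e, the only body atom of a rule that can lie outside H is the successor of the head in a rule of the cycle itself. Thus ρ belongs to both C and D, and α′ is the successor of α in both. Repeating the argument from α′, we go round both cycles and find that they have the same rules. This contradicts C ≠ D. ∎

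## 5 Cycle Graph and support sets

We write a handle as (Δ : AND) or (Δ : OR). An OR handle is *active* in I if its literal is true in I, and an AND handle is active in I if its literal is false in I. The four possible handles on an atom α therefore fall into two types:

- *type t*, active exactly when α is true: (α : OR) and (*not* α : AND);
- *type f*, active exactly when α is false: (α : AND) and (*not* α : OR).

Two distinct handles on the same atom are *siblings* if they have the same type. Otherwise we say that they *conflict*; these are the "opposite" and "contrary" pairs of [C].

The *Cycle Graph* (CG) has the cycles as vertices. For each handle h of C whose atom lies in At(D), it has an edge from D to C marked by h. By (C2), every handle of every cycle marks an edge.

**Definition 4** ([C, Definition 26]). A *CG support set* is a pair S = ⟨ACT⁺, ACT⁻⟩ of disjoint sets of handles of the graph such that, for all handles h and h′ of the graph:

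- if h and h′ conflict, then neither set contains both, and h ∈ ACT⁺ if and only if h′ ∈ ACT⁻;
- if h and h′ are siblings, then both are in ACT⁺ or both are in ACT⁻.

We call S *total* if every handle of the graph is in ACT⁺ or in ACT⁻.

A support set prescribes truth values. Let T be the set of atoms that have a handle of type t in ACT⁺ or a handle of type f in ACT⁻. Let F be defined in the same way with the types exchanged. On a given atom, handles of the same type never lie in different sets, and handles of different types never lie in the same set. Therefore T ∩ F = ∅.

If S is total, then F = H ∖ T, and ACT⁺ consists exactly of the handles active in T. Conversely, any T ⊆ H divides the handles into active and inactive ones, and this division is a total support set S_T that prescribes T. So *the total support sets are exactly the S_T with T ⊆ H.*

**Definition 5.** The *handle assignment induced* by S on a cycle C consists of the handles of C in ACT⁺, the handles of C in ACT⁻, and the sets

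OUT⁺_C = Out(C) ∩ T,  OUT⁻_C = Out(C) ∩ F.

It is *admissible* if C^e + (In(C) ∩ T) has a stable model that contains OUT⁺_C and is disjoint from OUT⁻_C. We call such a model a *witness* for C.

The support set S is *adequate* if every odd cycle has a handle in ACT⁺ and every induced assignment is admissible.

Adequacy in [C] has further clauses, namely coherence and items 2–4 of Definition 29. They say that no OUT⁺ set meets an OUT⁻ set, and that an atom of Out(D) prescribed true (false) by a handle belongs to OUT⁺_D (OUT⁻_D). With the OUT sets above these clauses hold automatically, so omitting them changes nothing.

We depart from the printed text in three points. In each we follow the proof of [C, Theorem 3], where T and F are called T_HA and F_HA.

- **(R1) The OUT sets.** Definition 28 of [C] puts in OUT⁺_C the atoms of Out(C) with a handle of type t in ACT⁺, and in OUT⁻_C those with a handle of type f in ACT⁻. The proof instead requires the atoms of T to be true, and those of F to be false, in every cycle through them.
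- **(R2) The added facts.** Definition 23 of [C] adds to C^e only the atoms of those handles of C that have type t and lie in ACT⁺. The proof adds In(C) ∩ T.
- **(R3) Totality.** The printed statement does not ask S to be total. The proof uses In(C) ∩ F as a "negative base", which by [C, Definition 14] must equal In(C) ∖ T. Requiring this of every C is totality.

## 6 Consistency on the Cycle Graph: Main Result

We can now prove [C, Theorem 3], corrected by (R1)–(R3).

**Theorem 1.** A finite canonical program Π has a stable model if and only if it has a total CG support set that is adequate in the sense of Definition 5.

*Proof.*

(⇒) Let M be a stable model and put T = M ∩ H. We show that S_T is adequate. By Lemma 1(a), M fits every cycle C. By Lemma 1(b), M ∩ V(C) is a stable model of C^e + (In(C) ∩ T). It agrees with T on Out(C), so it is a witness.

If C has no handle in ACT⁺, then none of its handles is active in M. Fitting C then means that λ_i ∈ M ⇔ λ_{i+1} ∉ M for all i, so C is even.

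(⇐) Let S_T be adequate, and choose a witness N_C for each cycle C. By Lemma 1(b) and Definition 5, N_C ⊆ V(C) fits C and agrees with T on In(C) ∪ Out(C) = H ∩ V(C). By Lemma 2, any two witnesses N_C and N_D agree on V(C) ∩ V(D). Their union M = ⋃_C N_C therefore satisfies M ∩ V(C) = N_C for every C. So M fits every cycle, and it is stable by Lemma 1(a). ∎

The second half used arbitrary witnesses, and the first half exhibits every stable model as a union of witnesses. This gives the counterpart of [C, Corollary 1].

**Corollary 1.** The stable models of a finite canonical program are exactly the unions obtained by choosing a total adequate support set and any one witness for each cycle.

The next three examples show that the theorem fails as printed, and that it still fails if only two of the three corrections are made. All three programs are canonical. Conditions (C1)–(C4), and the first half of (C5), hold by inspection. All atoms are undefined in the well-founded model, because the reduct by ∅ derives every atom and the reduct by the set of all atoms derives none.

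**Example 1: (R1) is needed.**

```
a ← not b        p ← not p, a
b ← not a
```

This program has the stable model {b}. Its only handle, (a : AND), must be in ACT⁺, so ACT⁻ is empty. The printed OUT⁻ sets are then all empty. But item 4 of [C, Definition 29] requires a to be in the OUT⁻ set of the even cycle. So no support set would be adequate.

**Example 2: (R2) is needed.**

```
a ← not b, c     c ← not d     p ← not p, not a
b ← not a        d ← not c
```

This program has the stable model {a, c}. The handle (*not* a : AND) must be in ACT⁺, so a ∈ OUT⁺_C for the cycle C on {a, b}. The only handle of C is (c : AND), of type f, so the printed definition adds no fact to C^e. The only stable model of C^e is {b}. Again no support set would be adequate.

**Example 3: (R3) is needed.**

```
a ← not b, c     c ← not d, not a
b ← not a        d ← not c
a ← c            c ← not a
```

The only cycles are the even ones on {a, b} and {c, d}, and no two handles are siblings. Hence ⟨∅, ∅⟩ is a support set. It is adequate, with witnesses {b} and {c}, whether or not (R1) and (R2) are adopted. But in a supported model the rules for a give a ⇔ c, and the rules for c give c ⇔ ¬a. So there is no stable model.

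## 7 Support sets that leave handles undecided

In [C] a handle may be left undecided when its status is unknown or irrelevant. In this section, which is not needed for Theorem 1, we give conditions under which this is sound.

The *dependency graph* has an edge from the head of each rule to each atom of its body, positive or negative according to the literal. An *odd loop* is a simple directed cycle of this graph with an odd number of negative edges. Example 3 fails because of the odd loop on {a, c}, which has a positive edge and so is not a vertex of the Cycle Graph.

**Theorem 2.** Let S be a CG support set of a finite canonical program Π, and call the atoms of T ∪ F *decided*. Suppose that:

- (P1) every odd cycle has a handle in ACT⁺;
- (P2) for every cycle C and every X with In(C) ∩ T ⊆ X ⊆ In(C) ∖ F, the program C^e + X has a stable model that contains OUT⁺_C and is disjoint from OUT⁻_C;
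- (P3) every odd loop with a positive edge passes through a decided atom.

Then Π has a stable model that contains T and is disjoint from F.

*Proof.* For each undecided atom α, write the equation saying that α is equivalent to the disjunction of the bodies of its rules. Replace the decided atoms by their values, and drop each body in which a literal has become false. If all literals of a body have become true, replace that whole right-hand side by *true*. Let G be the graph of the remaining dependencies.

By (P1), every odd cycle has a rule that contributes no edge to G, namely its rule for the atom to which the handle in ACT⁺ is attached. In particular, no self-loop contributes an edge. By (P3), an odd loop of G would have only negative edges. Rules contributing these edges, not being self-loops, would form an odd cycle of Π, which we have just excluded. So G has no odd loop.

It follows that the equations have a solution. Take a strongly connected component K of G that no edge leaves, and fix a vertex of K. Every closed walk has an even number of negative edges. Hence all walks from the fixed vertex to a given atom of K have the same parity of negative edges. After the atoms of odd parity are replaced by their negations, the equations for K are monotone, so they have a solution. Substitute it and continue with the remaining atoms.

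Let M consist of T and the atoms true in the solution. By (∗), M fits each cycle at each of its undecided atoms. It remains to consider a cycle C with a decided atom in At(C). Let N be the model given by (P2) for X = M ∩ In(C); it fits C by Lemma 1(b). The sets M and N agree on In(C) and on the decided atoms of At(C).

If they agree on λ_{i+1} and λ_i is undecided, then they agree on λ_i, because both fit C at λ_i. Going backwards round C from a decided atom, we find that they agree on V(C). So M fits C, and M is stable by Lemma 1(a). ∎

The third paragraph of the proof is the classical argument for systems without odd loops. For the corresponding existence results see Dung (1992), Fages (1994) and Aracena (2008).

A total adequate support set satisfies (P1)–(P3). Indeed, only one X arises in (P2), and the atom of every positive literal belongs to H. By Theorem 1, the existence of a support set satisfying (P1)–(P3) is therefore also necessary for consistency.

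Condition (P3) is vacuous for programs without positive literals, and Example 3 shows that it cannot be dropped in general. Nor can (P2) be weakened to admissibility. Consider the canonical program

```
a ← not b, not c     c ← not c
b ← not a            c ← a
```

The support set ⟨{(a : OR)}, ∅⟩ is adequate, with witnesses {a} and {a, c}, and it satisfies (P3). But a supported model must contain c, hence a, and the only rule for a requires c to be false.

## 8 Usefulness of the argument

The proof shows which parts of the criterion matter. For a total support set, all the conditions on pairs of handles amount to the choice of one subset of H. The requirement on odd cycles is then redundant, since the second half of the proof of Theorem 1 does not use it. Finally, once the subset is fixed, the cycles can be solved independently, even when they overlap: by Lemma 2, no further compatibility check is needed.
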